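# A statistical–computational gap for group selection in doubly sparse regression

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how strong a group of regression coefficients must be in order to be selected, when groups are large and individual coefficients may be arbitrarily small. The design is Gaussian with an unknown well-conditioned covariance. At most $g\ge2$ groups are active, each with at most $s_0\ge2$ nonzero coefficients, and $s=gs_0$ is at most a small multiple of $n/\log p$. The groups have a common size of at least $gs_0^2p^{\epsilon_0}$ for some $\epsilon_0>0$. We show that the minimax threshold for the squared norm of a group has order $s_0\log p/n+(s\log p/n)^2$. Polynomial-time procedures succeed at the order $\min\{s\log p/n,\ s_0\log p/n+s_0(s\log p/n)^2\}$. When the dimensions are powers of $n$, we prove under the planted clique conjecture that this second order cannot be improved by any power of $n$. The two thresholds can differ by a factor $n^{1/3+o(1)}$. For a small dense group among large ones, we give a semidefinite debiasing method whose exponent is optimal in polynomial time under the bipartite version of the conjecture.

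**Keywords** Computational lower bound · Debiased LASSO · Double sparsity · Group selection consistency · Planted clique

## 1 Introduction

Suppose that $n$ observations follow the grouped regression model

$$\mathbf y=\mathbf X\boldsymbol\beta^*+\boldsymbol\varepsilon=\sum_{k=1}^K\mathbf X_k\boldsymbol\beta_k^*+\boldsymbol\varepsilon,\tag{1}$$

where each $\mathbf X_k$ has $d$ columns and $p=Kd$. The model is doubly sparse if at most $g$ of the vectors $\boldsymbol\beta_k^*$ are nonzero and each has at most $s_0$ nonzero entries. Group selection is the recovery of $\mathcal A=\{k:\boldsymbol\beta_k^*\ne\mathbf 0\}$. Throughout, we write

$$s=gs_0,\qquad \tau=(\log p/n)^{1/2}.$$

Penalties designed for two levels of sparsity include the group Bridge (Huang et al. 2009), the sparse group LASSO (Simon et al. 2013) and the doubly sparse (DS) penalty of Kwon et al. (2017). The theory of the DS penalty allows a signal group to contain more than $n$ variables. In return, its conditions force the squared signal to dominate $s\log(gd)/n$. This is the order of the *total* squared error of the LASSO, accumulated over all signal groups. A group observed in isolation needs only the order $s_0\tau^2$. We ask whether the extra factor $g$ is necessary.

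Later work on double sparsity gives optimal estimation rates (Cai et al. 2022), and conditions for exact recovery under lower bounds on both groups and individual coefficients (Liu et al. 2025). If every nonzero coefficient exceeds a large multiple of $\tau$, ordinary variable selection already recovers the groups (Zhang 2010). However, one reason for selecting groups is that some of their members are too weak to be found. These members cannot be removed by least squares when the signal groups together contain more than $n$ variables. Through correlation, they may then imitate or cancel the effect of another group.

In this paper, we assume only that $\|\boldsymbol\beta_k^*\|_2\ge\rho$ for $k\in\mathcal A$. For large groups and a Gaussian design with unknown well-conditioned covariance, we find two thresholds:

$$\rho_{\rm stat}^2=s_0\tau^2+s^2\tau^4,\qquad \rho_{\rm comp}^2=\min\{s\tau^2,\ s_0\tau^2+s_0s^2\tau^4\}.\tag{2}$$

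The first is the minimax threshold, up to constants. The second is attained in polynomial time. Our main result is that, when the dimensions are powers of $n$, a polynomial-time improvement of $\rho^2_{\rm comp}$ by a power of $n$ would refute the planted clique conjecture. Table 1 summarizes the picture. In its last row, the factor $g$ is statistically excessive but computationally unavoidable.

**Table 1** Thresholds for $n\rho^2$ up to factors $n^{o(1)}$, under the assumptions of Corollary 2

| Regime | Any procedure | Polynomial time |
|---|---|---|
| $s^2\le n$ | $s_0$ | $s_0$ |
| $ss_0\le n<s^2$ | $s_0+s^2/n$ | $s_0s^2/n$ |
| $n<ss_0$ | $s_0+s^2/n$ | $s$ |

Our procedures build on the debiased LASSO (Zhang and Zhang 2014; van de Geer et al. 2014; Javanmard and Montanari 2014). That $\rho_{\rm comp}$ is attainable is a direct consequence of that work and standard LASSO bounds. Cai and Guo (2017) showed that an error of order $s\tau^2$ is unavoidable for one coefficient. Our statistical lower bound adapts their argument and that of Ingster et al. (2010).

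The computational lower bounds of Zhang et al. (2014) and Kelner et al. (2024) for sparse regression concern prediction with ill-conditioned designs. The closest work we know is Xie and Huang (2026), who study separation rates and computational barriers for testing one prespecified linear functional. Our barrier arises because the direction of the signal within its group is unknown, and it holds for covariance matrices that converge to the identity in operator norm. The reduction follows the approach of Berthet and Rigollet (2013). Its hidden structure is a form of sparse canonical correlation (Gao et al. 2017), and it borrows devices from Ma and Wu (2015) and Brennan and Bresler (2020).

Section 2 defines the selectors and Sect. 3 establishes the two thresholds. Section 4 treats a small group in the presence of large ones. Section 5 contains concluding remarks, and the proofs are in the Appendix.

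## 2 Debiased scans

### 2.1 Definition

Fix $M>1$, which will bound the noise variance and the eigenvalues of the design covariance, and put $a=36M$. Let $\hat{\boldsymbol\beta}$ be a LASSO solution, that is, a minimizer of

$$\|\mathbf y-\mathbf X\boldsymbol\beta\|_2^2/2n+\gamma\|\boldsymbol\beta\|_1,\qquad\gamma=4a^2\tau.$$

For a unit vector $\mathbf v\in\mathbb R^p$, let $\mathbf z_{\mathbf v}$ solve

$$\min\|\mathbf z\|_2\quad\text{subject to}\quad\|\mathbf X^{\rm T}\mathbf z/n-\mathbf v\|_\infty\le a\tau,\tag{3}$$

with $\mathbf z_{\mathbf v}=\mathbf 0$ if the problem is infeasible. The debiased estimate of $\mathbf v^{\rm T}\boldsymbol\beta^*$ is

$$D(\mathbf v)=\mathbf v^{\rm T}\hat{\boldsymbol\beta}+\mathbf z_{\mathbf v}^{\rm T}(\mathbf y-\mathbf X\hat{\boldsymbol\beta})/n.$$

Let $1\le t\le s_0$ be an integer. For each set of $t$ coordinates in group $k$, fix a $1/2$-net of the unit sphere on those coordinates with at most $5^t$ points. Let $\mathcal V_k(t)$ be the union of these nets. We define

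$$\hat{\mathcal A}_t=\Big\{k:\max_{\mathbf v\in\mathcal V_k(t)}D(\mathbf v)>\eta_t\Big\},\qquad \eta_t=3a^2\sqrt t\,\tau+192a^5s\tau^2.$$

We also use the thresholded LASSO, $\hat{\mathcal A}_{\rm L}=\{k:\|\hat{\boldsymbol\beta}_k\|_2>\rho/2\}$. Computing $\hat{\mathcal A}_t$ requires at most $(5p)^t$ programs of the form (3). Hence $\hat{\mathcal A}_1$ and $\hat{\mathcal A}_{\rm L}$ run in polynomial time.

### 2.2 Role of the scan size

The analysis uses two properties of the design:

$$\max_j\|X_j\|_2\le a\sqrt n,\qquad\|\boldsymbol\delta\|_2\le a\big(\|\mathbf X\boldsymbol\delta\|_2/\sqrt n+\tau\|\boldsymbol\delta\|_1\big)\ \text{ for all }\boldsymbol\delta\in\mathbb R^p,\tag{4}$$

where $X_j$ is the $j$th column of $\mathbf X$.

**Lemma 1** *If (4) holds, then for every unit vector $\mathbf v$ the problem (3) is feasible and $\|\mathbf z_{\mathbf v}\|_2\le a\sqrt n$.*

**Lemma 2** *Let $\mathbf X$ be fixed and satisfy (4). Assume that $\|\boldsymbol\beta^*\|_0\le s$, $8a\tau\sqrt s\le1$ and $\boldsymbol\varepsilon\sim N(\mathbf 0,\sigma^2\mathbf I)$ with $\sigma\le a$. Then, with probability at least $1-4/p$,*

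$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2\le48a^4\sqrt s\,\tau,\qquad\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_1\le192a^4s\tau,\tag{5}$$

*and $|D(\mathbf v)-\mathbf v^{\rm T}\boldsymbol\beta^*|\le\eta_t$ for all $k\le K$ and $\mathbf v\in\mathcal V_k(t)$.*

The bias term in $\eta_t$ does not depend on $t$. Combining $t$ separately debiased coordinates would multiply it by $\sqrt t$. Solving (3) afresh for each direction avoids this factor, at the cost of a search over directions.

## 3 Asymptotic properties

Let $\mathcal P(\rho)$ be the set of distributions of $(\mathbf X,\mathbf y)$ that satisfy (1) and the following two conditions.

(C1) The rows of $\mathbf X$ are independent $N(\mathbf 0,\boldsymbol\Sigma)$ vectors, and $\boldsymbol\varepsilon\sim N(\mathbf 0,\sigma^2\mathbf I)$ is independent of $\mathbf X$. The variance $\sigma^2$ and all eigenvalues of $\boldsymbol\Sigma$ lie in $[1/M,M]$.

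(C2) $|\mathcal A|\le g$, and every $k\in\mathcal A$ satisfies $\|\boldsymbol\beta_k^*\|_0\le s_0$ and $\|\boldsymbol\beta_k^*\|_2\ge\rho$.

A selector may be randomized and may use $g,s_0,M$ and $\rho$, but not $\boldsymbol\Sigma$ or $\sigma$. Its risk is

$$R_n(\hat{\mathcal A})=\sup_{\mathbf P\in\mathcal P(\rho)}\mathbf P(\hat{\mathcal A}\ne\mathcal A).$$

Limits are taken as $n\to\infty$. We use two conditions on the dimensions.

(C3) $p\ge n$, $2\le g\le K$, $2\le s_0\le d$ and $s\tau^2\le(16a)^{-2}$.

(C4) $d\ge gs_0^2p^{\epsilon_0}$ for a fixed $\epsilon_0>0$.

*Remark 1* (C3) is the usual sample size condition for the LASSO. (C4) says that the groups are large, and it is needed only for the lower bounds.

### 3.1 Statistical threshold

**Theorem 1** *Assume (C3). There is a constant $C$, depending only on $M$, such that each of the following holds with probability tending to one, uniformly over $\mathcal P(\rho)$.*

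*(i) $\hat{\mathcal A}_t=\mathcal A$, provided that $\rho^2\ge C\{s_0\tau^2+(s_0/t)s^2\tau^4\}$.*

*(ii) $|\hat{\mathcal A}_{\rm L}\triangle\mathcal A|\le Cs\tau^2/\rho^2$, where $\triangle$ denotes the symmetric difference.*

**Theorem 2** *Assume (C3) and (C4). There is a constant $c>0$, depending only on $M$ and $\epsilon_0$, such that $\rho^2\le c\rho_{\rm stat}^2$ implies $\liminf R_n(\hat{\mathcal A})\ge1/2$ for every selector.*

Taking $t=s_0$ and $t=1$ in Theorem 1 gives the next corollary.

**Corollary 1** *Under (C3) and (C4), the minimax threshold for $\rho^2$ has order $\rho_{\rm stat}^2$. If $\rho^2$ exceeds a sufficiently large multiple of $\rho_{\rm comp}^2$, then a polynomial-time selector has risk tending to zero.*

*Remark 2* After exact group selection, refitting the LASSO on the selected groups gives the oracle LASSO of Kwon et al. (2017). Corollary 1 therefore also gives signal levels at which that estimator can be reproduced.

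### 3.2 Computational threshold

In the planted clique problem, one observes a graph on $N$ vertices. Under the null hypothesis, the edges are independent fair bits. Under the alternative, all edges within a uniformly chosen set of $\kappa$ vertices are then set to one. We use the conjecture in its standard form (see Brennan et al. 2018).

(PC) If $\limsup\log\kappa/\log N<1/2$, then for every sequence of randomized polynomial-time tests, the sum of the two error probabilities has limit inferior at least one.

As is customary, algorithms may use real arithmetic and sample from explicit continuous distributions; Ma and Wu (2015) discuss discretization. We work in the following regime.

(C5) $s_0=\lceil n^{b_0}\rceil$, $g=\lceil n^{b-b_0}\rceil$ and $\rho^2=n^{r-1}$, where $0<b_0<b<1$ and $r$ are fixed, and $p$ is bounded by a polynomial in $n$.

Then $s\sim n^b$, and the thresholds (2) correspond to the exponents

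$$r_{\rm stat}=\max\{b_0,2b-1\},\qquad r_{\rm comp}=\min\{b,\ b_0+(2b-1)_+\}.$$

They are equal when $b\le1/2$. When $b>1/2$,

$$r_{\rm comp}-r_{\rm stat}=\min\{b_0,\ b-b_0,\ 2b-1,\ 1-b\}>0.$$

The next theorem is our main result.

**Theorem 3** *Assume (PC) and (C3)–(C5), with $b>1/2$ and $r_{\rm stat}<r<r_{\rm comp}$. For every polynomial-time selector and every $\nu>0$,*

$$\liminf_{n\to\infty}\ \sup_{\mathbf P\in\mathcal P(\rho)}\mathbf P\big(|\hat{\mathcal A}\triangle\mathcal A|\ge n^{b-r-\nu}\big)\ge1/2.$$

*The conclusion remains true if the supremum is restricted to $\|\boldsymbol\Sigma-\mathbf I\|_{\rm op}+|\sigma^2-1|\le n^{-\zeta}$, for a sufficiently small $\zeta>0$.*

**Corollary 2** *Assume (C3)–(C5). Consistent group selection is possible if $r>r_{\rm stat}$ and impossible if $r<r_{\rm stat}$. It is possible in polynomial time if $r>r_{\rm comp}$ and, under (PC), impossible in polynomial time if $r<r_{\rm comp}$.*

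*Remark 3* The number of errors in Theorem 3 is sharp in the exponent, since $\hat{\mathcal A}_{\rm L}$ makes at most $n^{b-r+o(1)}$ errors by Theorem 1(ii). Thus, between the two thresholds, the full scan makes no error, while no efficient method improves on the thresholded LASSO by a power of $n$. For example, let $g=s_0=\lceil n^{1/3}\rceil$ and $K=d=n^2$. The two thresholds for $\rho^2$ are then $n^{-2/3+o(1)}$ and $n^{-1/3+o(1)}$.

*Remark 4* In the hard instances, about $s$ variables have coefficients just below the noise level $n^{-1/2}$. Each has a correlation just below $n^{-1/2}$ with the active variables of some other groups. These weak effects add up and exactly cancel the marginal effect of coefficients of size about $s/n$. With $s_0$ such coefficients, a hidden group has squared norm about $s_0s^2/n^2$. The cancellation could be corrected if the block of weak correlations were located, but that block encodes a planted clique.

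*Remark 5* The gap is a cost of not knowing $\boldsymbol\Sigma$. If $\boldsymbol\Sigma$ is known, one can compute $\hat{\boldsymbol\beta}$ on half of the sample and debias on the other half with the scores $\mathbf X\boldsymbol\Sigma^{-1}$, as in Cai and Guo (2017). Bernstein's inequality then bounds every coordinate error by $O(\tau)$, so a multiple of $s_0\tau^2$ suffices in polynomial time.

## 4 A small group among large groups

Large groups also obstruct the selection of a small one, such as a factor with $m$ dummy variables. Add to (1) a group with index $0$ and size $m\le s$, so that $p=Kd+m$. Assume (C1) for the whole design and (C2) for the large groups. The vector $\boldsymbol\beta_0^*$ need not be sparse, and it satisfies either $\boldsymbol\beta_0^*=\mathbf 0$ or $\|\boldsymbol\beta_0^*\|_2\ge\rho$. Let $R_n^0$ be the worst-case probability that a rule decides wrongly between these two cases.

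Debiasing each coordinate gives the bound $O(ms^2\tau^4)$ for the squared bias of the group; Mitra and Zhang (2016) obtain improvements under strong group sparsity. We reduce the factor $m$ to at most $\sqrt m$ by choosing the scores jointly. Let $\mathbf E$ be the $m\times p$ matrix with $\mathbf E\boldsymbol\beta=\boldsymbol\beta_0$. For an $n\times m$ matrix $\mathbf Z$, put $\mathbf B=\mathbf Z^{\rm T}\mathbf X/n-\mathbf E$. We seek $\mathbf Z$ and a symmetric matrix $\mathbf W$ such that

$$\|\mathbf Z\|_{\rm op}\le C_1\sqrt n,\qquad\mathbf B^{\rm T}\mathbf B\preceq C_1s\tau^2\mathbf I+\mathbf W,\qquad\max_{i,j}|W_{ij}|\le C_1\tau^2\big(1+\sqrt{m/\log p}\big),\tag{6}$$

where $C_1$ depends only on $M$. By the Schur complement, (6) is a semidefinite feasibility problem. The resulting estimator is

$$\tilde{\boldsymbol\beta}_0=\mathbf E\hat{\boldsymbol\beta}+\mathbf Z^{\rm T}(\mathbf y-\mathbf X\hat{\boldsymbol\beta})/n.\tag{7}$$

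Our rule computes (7) on each half of the sample and thresholds the inner product of the two estimates.

The matching lower bound uses the bipartite conjecture of Brennan and Bresler (2020), in the following form.

(BPC) Consider an $m\times N$ matrix of independent fair bits, where $m$ and $N$ are polynomially related. Under the alternative, a uniformly chosen $\ell\times\kappa$ submatrix is set to one. If $\limsup\log\ell/\log m<1/2$ and $\limsup\log\kappa/\log N<1/2$, then the conclusion of (PC) holds for this problem.

**Theorem 4** *Assume (C3) and (C4), and fix $\iota>0$. There are constants $C=C(M,\iota)$ and $c=c(M,\epsilon_0)>0$ such that the following statements hold.*

*(i) Some rule has $\limsup R_n^0\le\iota$ if $\rho^2\ge C(\sqrt m/n+s^2\tau^4)$. Every rule has $\liminf R_n^0\ge1/3$ if $\rho^2\le c(\sqrt m/n+s^2\tau^4)$.*

*(ii) Some polynomial-time rule has $\limsup R_n^0\le\iota$ if*

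$$\rho^2\ge C\min\big\{s\tau^2,\ \sqrt m/n+\big(1+\sqrt{m/\log p}\big)s^2\tau^4\big\}.$$

*(iii) Assume also (BPC) and (C5), with $b>1/2$ and $m=\lceil n^{2b_1}\rceil$ for $0<2b_1<b$. If $r<\min\{b,\ b_1+2b-1\}$, then every polynomial-time rule has $\liminf R_n^0\ge1/2$.*

Under these assumptions, the exponents of Sect. 3.2 apply to the small group with $\sqrt m$ in place of $s_0$.

## 5 Concluding remarks

A well-conditioned design makes sparse estimation computationally easy. Under (PC), it does not make optimal group selection easy. When $ss_0\ge n$ in the regime of Corollary 2, no penalty and no efficient optimization algorithm can guarantee selection of groups that are weaker, by a power of $n$, than the total error of the LASSO.

Several questions remain. The computational lower bounds are conditional and are sharp only up to factors $n^{o(1)}$. Our selectors use the sparsity bounds, and we have not studied adaptation. We have also left open the thresholds for group sizes that violate (C4).

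## Appendix

Below, $C$ denotes constants depending only on $M$. For an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$, all singular values lie in $\sqrt{n_1}\pm(\sqrt{n_2}+u)$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek 2001). We call this the singular value bound.

*Proof of Lemma 1.* The set

$$\{\mathbf X^{\rm T}\mathbf z/n+\mathbf w:\ \|\mathbf z\|_2\le a\sqrt n,\ \|\mathbf w\|_\infty\le a\tau\}$$

is compact and convex. Its support function at $\boldsymbol\delta$ is $a\|\mathbf X\boldsymbol\delta\|_2/\sqrt n+a\tau\|\boldsymbol\delta\|_1$, which is at least $\|\boldsymbol\delta\|_2$ by (4). Hence the set contains the Euclidean unit ball. A similar duality underlies the contrast matrices of Juditsky and Nemirovski (2011). □

*Proof of Lemma 2.* The bounds (5) follow from the argument of Bickel et al. (2009). Each $X_j^{\rm T}\boldsymbol\varepsilon/n$ is Gaussian with standard deviation at most $a^2/\sqrt n$. Thus $\|\mathbf X^{\rm T}\boldsymbol\varepsilon/n\|_\infty\le\gamma/2$ with probability at least $1-2/p$. Let $\boldsymbol\delta=\hat{\boldsymbol\beta}-\boldsymbol\beta^*$, and let $S$ be the support of $\boldsymbol\beta^*$. On this event, optimality of $\hat{\boldsymbol\beta}$ gives

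$$\|\mathbf X\boldsymbol\delta\|_2^2/n\le3\gamma\|\boldsymbol\delta_S\|_1-\gamma\|\boldsymbol\delta_{S^c}\|_1.$$

Therefore $\|\boldsymbol\delta\|_1\le4\sqrt s\|\boldsymbol\delta\|_2$. By (4) and $8a\tau\sqrt s\le1$,

$$\|\boldsymbol\delta\|_2^2\le4a^2\|\mathbf X\boldsymbol\delta\|_2^2/n\le12a^2\gamma\sqrt s\|\boldsymbol\delta\|_2,$$

which proves (5). Next,

$$D(\mathbf v)-\mathbf v^{\rm T}\boldsymbol\beta^*=\mathbf z_{\mathbf v}^{\rm T}\boldsymbol\varepsilon/n+(\mathbf v-\mathbf X^{\rm T}\mathbf z_{\mathbf v}/n)^{\rm T}\boldsymbol\delta.$$

By Lemma 1 and (5), the second term is at most $192a^5s\tau^2$ in absolute value. Since $\mathbf z_{\mathbf v}$ depends only on $\mathbf X$, the first term is Gaussian with standard deviation at most $a^2/\sqrt n$. The probability that its absolute value exceeds $3a^2\sqrt t\,\tau$ for one of the scanned directions is at most $2(5p)^tp^{-9t/2}\le2/p$. □

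*Proof of Theorem 1.* Theorem 1 of Raskutti et al. (2010) states that, for universal constants $c',c''>0$ and with probability at least $1-c'e^{-c''n}$,

$$\|\mathbf X\boldsymbol\delta\|_2/\sqrt n\ge\tfrac14\|\boldsymbol\Sigma^{1/2}\boldsymbol\delta\|_2-9\max_j\Sigma_{jj}^{1/2}\,\tau\|\boldsymbol\delta\|_1\quad\text{for all }\boldsymbol\delta.$$

Also, $\max_j\|X_j\|_2\le2\sqrt{Mn}$ with probability at least $1-pe^{-n/2}$. Hence (4) holds with probability tending to one, and we may apply Lemma 2 conditionally on $\mathbf X$.

On the event of Lemma 2, no group outside $\mathcal A$ belongs to $\hat{\mathcal A}_t$. If $k\in\mathcal A$, the $t$ entries of $\boldsymbol\beta_k^*$ that are largest in absolute value have norm at least $\rho\sqrt{t/s_0}$. So some $\mathbf v\in\mathcal V_k(t)$ satisfies $\mathbf v^{\rm T}\boldsymbol\beta^*\ge\rho\sqrt{t/s_0}/2$. This exceeds $2\eta_t$ under the condition in (i), and then $k\in\hat{\mathcal A}_t$.

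For (ii), each group in $\hat{\mathcal A}_{\rm L}\triangle\mathcal A$ contributes at least $\rho^2/4$ to $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2^2$. The claim follows from (5). □

All lower bounds use one construction. Let $L,H,F$ be disjoint subsets of $\{1,\dots,p\}$, with $\ell=|L|$ and $h=|H|$, and let $\alpha>0$. For independent standard normal variables $y_0,\xi_1,\dots,\xi_p$, set

$$x_j=\xi_j+\alpha\,I(j\in H)\Big(y_0+\sum_{i\in L}\xi_i\Big),\qquad y=y_0+\rho\sum_{j\in F}x_j.\tag{8}$$

Let $\mathbf Q_{L,H}$ be the law of $n$ independent copies of $(\mathbf x,y)$. When $H=\emptyset$, this law does not depend on $L$, and we denote it by $\mathbf Q_0$. The set $F$ will be fixed and known. Its elements, called anchors, ensure that their groups have norm at least $\rho$.

**Lemma 3** *Under $\mathbf Q_{L,H}$, model (1) holds with a Gaussian design and independent Gaussian noise of variance $\sigma^2=(1+h\alpha^2)^{-1}$. The nonzero coefficients are*

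$$\beta_j^*=\alpha\sigma^2\ \ (j\in H),\qquad\beta_j^*=-h\alpha^2\sigma^2\ \ (j\in L),\qquad\beta_j^*=\rho\ \ (j\in F).$$

*With $\omega^2=\alpha^2h(\ell+1)$, we have $\|\boldsymbol\Sigma-\mathbf I\|_{\rm op}\le2\omega+\omega^2$ and $|\sigma^2-1|\le\omega^2$.*

*Proof.* Observing $\mathbf x$ is equivalent to observing $\xi_j$ for $j\notin H$, together with

$$x_j-\alpha\sum_{i\in L}x_i=\xi_j+\alpha y_0,\qquad j\in H.$$

The first collection is independent of the second and of $y_0$ jointly. Given $\mathbf x$, the variable $y_0$ is therefore normal with variance $\sigma^2$ and mean $\alpha\sigma^2\sum_{j\in H}(x_j-\alpha\sum_{i\in L}x_i)$. This gives the coefficients. The bound on $\boldsymbol\Sigma$ follows from

$$\boldsymbol\Sigma-\mathbf I=\alpha(\mathbf 1_H\mathbf 1_L^{\rm T}+\mathbf 1_L\mathbf 1_H^{\rm T})+\alpha^2(\ell+1)\mathbf 1_H\mathbf 1_H^{\rm T}.\qquad\square$$

*Proof of Theorem 2.* In every group, fix $s_0$ disjoint cells of size $d_0=\lfloor d/s_0\rfloor$. Fix $h\le s$ of the cells, and form $H$ by choosing one coordinate uniformly and independently from each. Let $L$ and $F$ be fixed sets outside these $h$ cells, with $\ell\le1$. Take $\alpha^2=c_1\tau^2$, where $c_1\le\epsilon_0/8$. Since $\omega^2\le2c_1$, a small enough $c_1$ ensures (C1) and $\sigma^2\ge1/2$.

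Let $\bar{\mathbf Q}$ be the average of $\mathbf Q_{L,H}$ over $H$. The data determine $\mathbf y_0$, and $(\mathbf y_0,\mathbf X_L)$ has the same law under $\bar{\mathbf Q}$ and $\mathbf Q_0$. Condition on this pair and put $\mathbf w=\mathbf y_0+\sum_{i\in L}X_i$. Under $\mathbf Q_{L,H}$, the remaining columns are independent $N(\alpha I(j\in H)\mathbf w,\mathbf I)$ vectors. With $H'$ an independent copy of $H$, the conditional chi-square divergence of $\bar{\mathbf Q}$ from $\mathbf Q_0$ satisfies

$$1+\chi^2=E\exp\big(\alpha^2\|\mathbf w\|_2^2\,|H\cap H'|\big)\le\exp\big(h\,e^{\alpha^2\|\mathbf w\|_2^2}/d_0\big).$$

With probability tending to one, $\|\mathbf w\|_2^2\le4n$. On this event, (C4) bounds the exponent by $2gs_0^2p^{\epsilon_0/2}/d\le2p^{-\epsilon_0/2}$. Hence the total variation distance between $\bar{\mathbf Q}$ and $\mathbf Q_0$ tends to zero. We apply this twice.

First, take $L=F=\emptyset$ and use the $s_0$ cells of group 1. Then $\mathcal A=\emptyset$ under $\mathbf Q_0$. Under each $\mathbf Q_{L,H}$, we have $\mathcal A=\{1\}$ and $\|\boldsymbol\beta_1^*\|_2^2\ge c_1s_0\tau^2/4$.

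Second, let $L$ consist of one coordinate of group 1. Use $s_0-1$ cells in each of the groups $2,\dots,g$, and put one anchor in the remaining cell of each. Then $h=(g-1)(s_0-1)\ge s/4$, and $\mathcal A=\{2,\dots,g\}$ under $\mathbf Q_0$. Under each $\mathbf Q_{L,H}$, we have $\mathcal A=\{1,\dots,g\}$ and $\|\boldsymbol\beta_1^*\|_2\ge c_1s\tau^2/8$.

If $c$ is small and $\rho^2\le c\rho_{\rm stat}^2$, then in at least one of the two cases all these distributions belong to $\mathcal P(\rho)$. The error probabilities of any selector under $\mathbf Q_0$ and $\bar{\mathbf Q}$ then sum to at least $1-o(1)$. □

*Proof of Theorem 3.* We turn a graph into a regression sample in such a way that an accurate selector detects the clique.

*Step 1: dimensions.* Choose $\zeta>0$ such that

$$2\zeta<b_0,\qquad6\zeta<\min\{\nu,\ b-r\},\qquad5\zeta<b_0+2b-1-r.$$

This is possible because $r<r_{\rm comp}$. Put

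$$N=\lceil n^{2b-\zeta}\rceil,\qquad\kappa=\lceil n^{b-\zeta}\rceil,\qquad q=\kappa/N\sim n^{-b}.$$

Since $(b-\zeta)/(2b-\zeta)<1/2$, (PC) applies to $(N,\kappa)$. Define

$$g_1=\lfloor n^{b-r-6\zeta}\rfloor,\quad d_1=\lfloor n^{r+1-b+5\zeta}\rfloor,\quad g_2=\lfloor g/2\rfloor,\quad d_2=\lfloor n^{b+b_0-2\zeta}\rfloor.$$

For large $n$, we have $g_1+g_2\le g$ because $r>b_0$, and $d_1,d_2<n^{b+b_0}\le d$.

Designate $g_1$ target groups and $g_2$ other groups, called masking groups. Let $J_1$ contain $d_1$ coordinates of each target group, and let $J_2$ contain $d_2$ coordinates of each masking group. Let $F$ contain one further coordinate of each masking group. Then $|J_1|\le n^{1-\zeta}$ and $|J_2|=O(n^{2b-2\zeta})$. Both are $o(N)$, since $b>1/2$.

*Step 2: a bipartite subgraph.* Identify $J_1$ and $J_2$ with fixed disjoint sets of vertices, and retain the $J_1\times J_2$ adjacency matrix. Under the alternative, the clique indicators of these vertices are a sample without replacement from an urn with two colours. By Theorem 4 of Diaconis and Freedman (1980), their law is within $4(|J_1|+|J_2|)/N=o(1)$ in total variation of independent Bernoulli$(q)$ variables. We may therefore treat them as independent. Let $L$ be the set of clique vertices in $J_1$.

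*Step 3: a row for the response.* Append a row, indexed by $0$, whose entries $e_j$ are independent with $\mathbf P(e_j=1)=1/(2-q)$. Whenever $e_j=0$, replace the other entries of column $j$ by fresh fair bits.

Under the alternative, let $H$ be the set of clique vertices $j\in J_2$ with $e_j=1$. The events $\{j\in H\}$ are independent and have probability $q/(2-q)$. Moreover,

$$\mathbf P(j\notin H,\ e_j=1)=\frac{1-q}{2-q}=\mathbf P(j\notin H,\ e_j=0).$$

In both of these cases, the other entries of column $j$ are fair bits. Thus, given $(L,H)$, the enlarged matrix equals one on $(L\cup\{0\})\times H$ and has independent fair bits elsewhere.

Under the null hypothesis, the Kullback–Leibler divergence of the enlarged matrix from a matrix of fair bits is $O(|J_2|q^2)=O(n^{-2\zeta})$. In this case we put $L=H=\emptyset$.

*Step 4: Gaussian entries.* We use the device of Ma and Wu (2015). Let $u=4\sqrt{\log n}$ and $\mu=1/(4u)$. Let $f_0$ and $f_1$ be the $N(0,1)$ and $N(\mu,1)$ densities conditioned on $[-u,u]$. For large $n$, we have $f_1/f_0\le e^{1/4}(1+o(1))\le2$ on this interval, so $2f_0-f_1$ is a density.

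Independently replace each one by a draw from $f_1$ and each zero by a draw from $2f_0-f_1$. A fair bit then becomes a draw from $f_0$. Removing the conditioning costs $O(n^{-8})$ in total variation per entry, and there are at most $n^3$ entries. Up to an error $o(1)$, the resulting matrix is

$$\boldsymbol\Gamma=\mu\mathbf 1_{L\cup\{0\}}\mathbf 1_H^{\rm T}+\boldsymbol\Xi,$$

where $\boldsymbol\Xi$ is standard Gaussian and independent of $(L,H)$.

*Step 5: regression data.* Draw an independent standard Gaussian matrix $\mathbf U=(\mathbf y_0,\mathbf X_{J_1})$ with $n$ rows. By the singular value bound, $\|\mathbf U\|_{\rm op}\le3\sqrt n$ with probability tending to one; otherwise output arbitrary data. With a further independent standard Gaussian matrix $\mathbf G$, set

$$\mathbf X_{J_2}=\frac{\mathbf U\boldsymbol\Gamma}{3\sqrt n}+\Big(\mathbf I-\frac{\mathbf U\mathbf U^{\rm T}}{9n}\Big)^{1/2}\mathbf G.$$

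The second term makes the noise isotropic, as in the rotations of Brennan and Bresler (2020). Given $(\mathbf U,L,H)$, the columns $X_j$, $j\in J_2$, are independent Gaussian vectors with covariance $\mathbf I$ and means

$$\alpha\,I(j\in H)\Big(\mathbf y_0+\sum_{i\in L}X_i\Big),\qquad\alpha=\frac{\mu}{3\sqrt n}.$$

Fill the remaining columns with independent standard normal entries, and put $\mathbf y=\mathbf y_0+\rho\sum_{j\in F}X_j$. This is the model (8).

The transformation takes polynomial time and does not use $L$ or $H$. Its output is within $o(1)$ in total variation of $\mathbf Q_0$ under the null hypothesis, and of a mixture of the laws $\mathbf Q_{L,H}$ under the alternative.

*Step 6: membership in $\mathcal P(\rho)$.* Clearly $\mathbf Q_0\in\mathcal P(\rho)$, and its signal groups are the masking groups. Under the alternative, the number of elements of $L$ in a target group is binomial, with mean of order $n^{r+1-2b+5\zeta}$. The number of elements of $H$ in a masking group is binomial, with mean of order $n^{b_0-2\zeta}$. Both exponents lie in $(0,b_0)$.

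By Chernoff's inequality, with probability tending to one all these counts are within a factor two of their means. On this event, every group has at most $s_0$ nonzero coefficients, and

$$h\asymp n^{b-2\zeta},\qquad\ell\asymp n^{1-b-\zeta},\qquad\omega^2=O(n^{-3\zeta}).$$

Lemma 3 gives (C1) and the additional restriction stated in the theorem. Since $\alpha^2\asymp1/(n\log n)$, it also shows that each target group satisfies

$$\|\boldsymbol\beta_k^*\|_2^2\asymp n^{r+1-2b+5\zeta}\,(h\alpha^2)^2\asymp n^{r-1+\zeta}/\log^2n.$$

This exceeds $\rho^2$ for large $n$. Each masking group contains an anchor. Hence $\mathbf Q_{L,H}\in\mathcal P(\rho)$, and all target groups are signal groups.

*Step 7: the test.* Run the selector on the output, and declare a clique if it selects at least half of the target groups. Under $\mathbf Q_0$ and under each $\mathbf Q_{L,H}$ described in Step 6, a wrong decision implies $|\hat{\mathcal A}\triangle\mathcal A|\ge g_1/2\ge n^{b-r-\nu}$. The sum of the two error probabilities is therefore at most

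$$2\sup_{\mathbf P}\mathbf P\big(|\hat{\mathcal A}\triangle\mathcal A|\ge n^{b-r-\nu}\big)+o(1),$$

where the supremum is over these laws. By (PC), the sum has limit inferior at least one. □

*Proof of Theorem 4.* We begin with the upper bounds and work on one half of the sample. We keep the notation $n$ for its size, which changes only constants. The vector $\boldsymbol\beta^*$ has at most $2s$ nonzero entries. By (C3) and the proof of Theorem 1, $\boldsymbol\delta=\hat{\boldsymbol\beta}-\boldsymbol\beta^*$ satisfies

$$\|\boldsymbol\delta\|_2\le C\sqrt s\,\tau,\qquad\|\boldsymbol\delta\|_1\le Cs\tau\tag{9}$$

with probability tending to one. Thresholding $\|\hat{\boldsymbol\beta}_0\|_2$ gives the term $s\tau^2$ in (ii).

First, we show that suitable scores exist. Write $\mathbf X=\mathbf G\boldsymbol\Sigma^{1/2}$ with $\mathbf G$ standard Gaussian. Write $\boldsymbol\Sigma^{-1/2}\mathbf E^{\rm T}=\mathbf O\mathbf R$, where $\mathbf O$ has $m$ orthonormal columns and $\|\mathbf R\|_{\rm op}\le\sqrt M$. The matrices $\mathbf G_1=\mathbf G\mathbf O$ and $\mathbf G_2=\mathbf G(\mathbf I-\mathbf O\mathbf O^{\rm T})$ are independent. For $\mathbf Z=\mathbf X\boldsymbol\Sigma^{-1}\mathbf E^{\rm T}=\mathbf G_1\mathbf R$, we have

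$$\mathbf B=\mathbf R^{\rm T}\big\{(\mathbf G_1^{\rm T}\mathbf G_1/n-\mathbf I)\mathbf O^{\rm T}\boldsymbol\Sigma^{1/2}+(\mathbf G_1^{\rm T}\mathbf G_1)^{1/2}\mathbf Y/n\big\},$$

where $\mathbf Y=(\mathbf G_1^{\rm T}\mathbf G_1)^{-1/2}\mathbf G_1^{\rm T}\mathbf G_2\boldsymbol\Sigma^{1/2}$. The $m$ rows of $\mathbf Y$ are independent $N(\mathbf 0,\boldsymbol\Sigma')$ vectors, with $\boldsymbol\Sigma'=\boldsymbol\Sigma^{1/2}(\mathbf I-\mathbf O\mathbf O^{\rm T})\boldsymbol\Sigma^{1/2}\preceq M\mathbf I$.

Since $m\le s$, the singular value bound gives, with probability tending to one,

$$\|\mathbf Z\|_{\rm op}\le C\sqrt n,\qquad\mathbf B^{\rm T}\mathbf B\preceq C(s\tau^2\mathbf I+\mathbf Y^{\rm T}\mathbf Y/n).$$

By Bernstein's inequality and a union bound, all entries of $\mathbf Y^{\rm T}\mathbf Y-m\boldsymbol\Sigma'$ are at most $C(\sqrt{m\log p}+\log p)$ in absolute value, again with probability tending to one. Hence (6) is feasible for a suitable $C_1$. Applying the singular value bound to all sets $S$ of $s$ columns gives $\max_S\|\mathbf Y_S\|_{\rm op}\le C\sqrt{s\log p}$. So the following system is also feasible:

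$$\|\mathbf Z\|_{\rm op}\le C_1\sqrt n,\qquad\max_{|S|=s}\|\mathbf B_S\|_{\rm op}\le C_1\sqrt s\,\tau.\tag{10}$$

Second, we bound the error of (7). Choose $\mathbf Z$, as a function of $\mathbf X$ alone, to satisfy (10) for part (i) and (6) for part (ii). Set $\mathbf Z=\mathbf 0$ if there is no solution. Then

$$\tilde{\boldsymbol\beta}_0=\boldsymbol\beta_0^*-\mathbf B\boldsymbol\delta+\mathbf e,\qquad\mathbf e=\mathbf Z^{\rm T}\boldsymbol\varepsilon/n.$$

Given $\mathbf X$, the vector $\mathbf e$ is centred Gaussian with covariance at most $(C/n)\mathbf I$.

Under (10), order the entries of $\boldsymbol\delta$ by absolute value and split them into blocks of size $s$. The norms of the blocks sum to at most $\|\boldsymbol\delta\|_2+\|\boldsymbol\delta\|_1/\sqrt s$. By (9), $\|\mathbf B\boldsymbol\delta\|_2\le\Delta$ with $\Delta^2=Cs^2\tau^4$. Under (6), use $\boldsymbol\delta^{\rm T}\mathbf W\boldsymbol\delta\le\max|W_{ij}|\,\|\boldsymbol\delta\|_1^2$ instead. This gives $\|\mathbf B\boldsymbol\delta\|_2\le\Delta$ with $\Delta^2=C(1+\sqrt{m/\log p})s^2\tau^4$.

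Third, we combine the two halves. Write their estimates as $\mathbf u_i+\mathbf e_i$, $i=1,2$, where $\|\mathbf u_i-\boldsymbol\beta_0^*\|_2\le\Delta$ with probability tending to one. Their inner product is

$$T=\mathbf u_1^{\rm T}\mathbf u_2+\mathbf u_1^{\rm T}\mathbf e_2+\mathbf e_1^{\rm T}(\mathbf u_2+\mathbf e_2).$$

Each $\mathbf e_i$ is independent of the other half of the sample, and $E\|\mathbf e_2\|_2^2\le Cm/n$. Put $\theta=\|\boldsymbol\beta_0^*\|_2$. By the Markov and Chebyshev inequalities, with probability at least $1-\iota-o(1)$,

$$|T-\theta^2|\le2\theta\Delta+\Delta^2+C_\iota\big(\theta+\Delta+\sqrt{m/n}\big)/\sqrt n\le\theta^2/2+C_\iota'\big(\Delta^2+\sqrt m/n\big).$$

Selecting the group when $T>C_\iota'(\Delta^2+\sqrt m/n)$ proves the upper bounds in (i) and (ii).

We turn to the lower bound in (i). The term $s^2\tau^4$ follows from the second construction in the proof of Theorem 2, with $L$ placed in group 0. For the term $\sqrt m/n$, use (8) with $L=F=\emptyset$, with $H$ equal to group 0, and with $\alpha^2=c_1/(n\sqrt m)$. Multiply the columns in $H$ by independent random signs. For small $c_1$, (C1) holds and $\|\boldsymbol\beta_0^*\|_2^2\ge c_1\sqrt m/(4n)$. Given $\mathbf y$ with $\|\mathbf y\|_2^2\le4n$, the divergence of this mixture from $\mathbf Q_0$ satisfies

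$$1+\chi^2=\cosh(\alpha^2\|\mathbf y\|_2^2)^m\le\exp(8c_1^2).$$

For small $c_1$, the total variation distance is at most $1/3+o(1)$, which gives the claim.

Finally, for (iii), apply (BPC) with $N$ and $\kappa$ as in the proof of Theorem 3 and with $\ell=\lceil n^{\min\{b_1,1-b\}-\zeta}\rceil$, where $\zeta>0$ is small. Let $J_1$ be group 0, identified with all $m$ rows, and let $L$ be the set of planted rows. Define $J_2$ and $F$ as before. Apply Step 2 to the columns only, and then Steps 3–5 without change. As in Step 6, with probability tending to one the large groups satisfy (C2), $\omega\to0$, and

$$\|\boldsymbol\beta_0^*\|_2^2\asymp\ell(h\alpha^2)^2\asymp n^{\min\{b_1+2b-1,\,b\}-1-5\zeta}/\log^2n.$$

This exceeds $\rho^2$ when $\zeta$ is small. Under the null hypothesis, $\boldsymbol\beta_0^*=\mathbf 0$. A polynomial-time rule thus gives a test whose error probabilities sum to at most $2R_n^0+o(1)$, and (BPC) completes the proof. □
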